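# Optimal Dimension Dependence in Smooth and Non-convex Stochastic Decentralized Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Yuan et al. (NeurIPS 2022) proved a lower bound for smooth and non-convex stochastic decentralized optimization. It applies to zero-respecting algorithms, and the dimension of its hard instances grows with the number of rounds $T$. This paper proves the same bound for all randomized algorithms in every dimension $d\ge 29+2\ln n$, where $n$ is the number of nodes.

We also determine what happens in lower dimension. Let $P$ be the number of queries the network can make while a message crosses it, discounted for noise. On ring-lattice networks, for $d\ge29$ and beyond an initial range of $T$, the network term of the optimal rate is smaller by a factor $P^{3/(d+O(1))}$, up to a squared logarithm. The lower bound uses nested random valleys with decoys. The upper bound uses a new algorithm that combines random sampling with multiscale refinement.

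## 1 Introduction

**1.1 Motivation.** In decentralized optimization, $n$ nodes minimize the average of their losses by exchanging messages with neighbors. The network is described by a weight matrix $W$ with connectivity measure $\beta=\|W-\frac1n\mathbf 1\mathbf 1^T\|$.

**Prior understandings in theoretical limits.** Extending work of Lu and De Sa [2], Yuan et al. [1] showed that for every $\beta\in[0,\cos(\pi/n)]$ some network forces

$$\mathbb E\|\nabla f(\hat x)\|^2=\Omega\Big(\frac{\sigma\sqrt{L\Delta}}{\sqrt{nT}}+\frac{L\Delta}{T\sqrt{1-\beta}}\Big).\tag{1}$$

Their proof counts non-zero coordinates. It therefore covers only zero-respecting algorithms, and it needs dimension of order $\sqrt{nTL\Delta}/\sigma+T\sqrt{1-\beta}$. Random rotations [4, 5] are the usual way to remove the first restriction, but they enlarge the dimension further. This leaves a question:

*What is the optimal rate over all algorithms in a given dimension, and how large must the dimension be for (1) to hold?*

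**Challenges.** In low dimension, the nodes can search by brute force while messages are in transit. Normalize the smoothness and the target gradient norm to one. A grid of $q^d$ parallel queries then does the work of about $q^2$ gradient steps. We show that the true amortized gain is about $q^3$. Reaching it requires relating the slow iterations of an algorithm to its earlier fast ones. Ruling out a larger gain requires a hard function that reuses the same coordinates at many scales and loses only a constant factor in total.

**1.2 Main results.** Let $D$ be the diameter and $P=\max\{1,\min\{nD,\ nD^2L\Delta/(\sigma^2T)\}\}$.

- We prove a lower bound for all randomized algorithms, on every network and in every dimension $d\ge29$ (Theorem 2). It yields (1) once $d\ge29+2\ln n$, however large $T$ is.
- We give an algorithm whose network term is smaller than that of (1) by almost $P^{3/(d+40)}$ (Theorem 3).
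- On the networks used in [1], these results identify the constant $3$ in the exponent. They also show that $\ln P$ is the order of the dimension at which (1) becomes the optimal rate (Corollary 2).

*Table 1. Network term on ring-lattice networks for $T\ge DP^{3/(d-28)}$, in units of $L\Delta/(T\sqrt{1-\beta})$. LB and UB denote lower and upper bounds.*

| | Reference | Algorithms | Dimension | Network term |
|---|---|---|---|---|
| LB | [1] | zero-respecting | grows with $T$ | $\Omega(1)$ |
| LB | Theorem 2 | all randomized | any $d\ge29$ | $\Omega(P^{-3/(d-28)})$ |
| UB | [1, 2] | MG-DSGD, DeTAG | any | $\tilde O(1)$ |
| UB | Theorem 3 | sample-and-refine | any | $\tilde O(P^{-3/(d+40)})$ |

**1.3 Other related works.**

**Lower bounds.** Later bounds for directed [6] and asynchronous [7] networks also assume linear-spanning or zero-respecting algorithms and unrestricted dimension. For one machine with exact gradients, the exponent of gradient descent was recently shown to be optimal in fixed dimension [11, 12]. These results count queries, whereas the network term counts rounds that each contain many queries. Zhou et al. [14] study parallel queries, either in dimension polynomial in $1/\varepsilon$ or with $O(\log(1/\varepsilon))$ rounds.

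**Borrowed techniques.** Hiding a descending valley in a sloped background goes back to Vavasis [8]; see also [9, 10]. Recursively nested random paths appear in [13]. We split the function between two distant groups as in [1–3]. We hide information with rare oracle replies as in [5], using a multilevel estimator in the style of [16], and we smooth by sup-convolution [15]. The algorithm draws on random sampling for local search [17], hierarchical pruning [18] and control variates [19].

## 2 Problem setup

We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$, with $n\ge2$. The letters $c,C$ denote positive absolute constants.

- **Function class.** Each $f_i$ is $L$-smooth, and $f(0)-\inf f\le\Delta$.
- **Oracle class.** Each query at node $i$ uses fresh randomness and returns an unbiased estimate of $\nabla f_i(x)$ with variance at most $\sigma^2$.
- **Weight matrix class.** Node $j$ can send to node $i$ when $w_{ij}\neq0$. The graph is strongly connected with diameter $D$. Its *separation* $D_0\in[1,D]$ is the largest number such that two disjoint sets of $\lceil n/4\rceil$ nodes are at distance at least $D_0$ in both directions.
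- **Algorithm class.** In each of $T$ rounds, every node makes one query and then sends arbitrary messages to its neighbors. The nodes share a random seed. The output $\hat x$ is any function of the seed and all replies.

A gossip method with $T$ query steps and $T$ communication steps, as in [1], fits in $2T$ rounds.

**Lower bound metrics.** Let $\mathcal E_d$ be the infimum over algorithms of the supremum over functions and oracles of $\mathbb E\|\nabla f(\hat x)\|^2$. Let $P$ be as in Section 1.2, with $P=nD$ if $\sigma=0$. Define $P_0\le P$ by the same formula with $D_0$ in place of $D$.

## 3 Nested-valley function

The hard function rises along its first coordinate, except in a narrow valley that descends along a random path. The valley passes through nested terraces, each of which has a hidden exit. At the smallest scale it enters one of many lanes that wander independently. To pass this part, an algorithm must either follow the valley slowly or track a large share of the lanes.

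The next theorem is all we need from this construction. It concerns a sequential algorithm that queries two functions. A *turn* is a maximal string of consecutive queries to the same function.

**Theorem 1.** *There is an absolute integer $q_0$ with the following property. Let $d\ge29$, $P\ge1$, $S\ge0$ and $\bar S=\max\{1,S\}$. Let $q\ge q_0P^{1/(d-28)}$ be an integer and let $b\ge q$. There is a random pair of $11$-smooth functions $\phi_1,\phi_2$ on $\mathbb R^d$, with oracles of variance at most $S$, whose average $\phi$ satisfies the following.*

1. *$\phi(0)-\inf\phi\le10^4q^3b$.*
2. *Suppose a randomized algorithm makes at most $Q\le Pb\bar S$ queries, and either takes at most $b$ turns or has $Q\le b\bar S/q^9$. Then its output satisfies $\|\nabla\phi(\hat x)\|\ge1/4$ with probability at least $1/2$.*

The proof is in Appendix B.

## 4 Lower bounds in a given dimension

The proofs for this section are in Appendix C.

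**Theorem 2.** *For every network, $d\ge29$, $T\ge1$, $L,\Delta>0$ and $\sigma\ge0$,*

$$\mathcal E_d\ge c\left(\min\Big\{L\Delta,\frac{\sigma\sqrt{L\Delta}}{\sqrt{nT}}\Big\}+\frac{L\Delta}{\kappa_0^3\,(\kappa_0+T/D_0)}\right),\qquad\kappa_0=P_0^{1/(d-28)}.$$

We use the following result of [1, Lemma 1 and Theorem 1]. For every $n\ge2$ and $\beta\in[0,\cos(\pi/n)]$, there is a doubly stochastic $W$ with connectivity measure $\beta$ and $D=\Theta(1/\sqrt{1-\beta})$. Its graph is complete, or is a ring-lattice of some degree $k$, in which nodes at cyclic distance $s$ have graph distance $\lceil2s/k\rceil$. We call this the *ring-lattice network*.

**Corollary 1.** *On the ring-lattice network, let $T\ge D$ and $\sigma^2\le nTL\Delta$. Then (1) holds for all randomized algorithms whenever $d\ge29+\ln P$. In particular, $d\ge29+2\ln n$ suffices.*

**Remark 1 (Comparison with existing bounds).** Corollary 1 strengthens [1, Theorem 2] in both the algorithm class and the dimension. The proof in [1] also assumes $T=\Omega(D)$. A condition of the form $\sigma^2=O(nTL\Delta)$ is necessary for (1), because $\|\nabla f(0)\|^2\le2L\Delta$.

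## 5 Decentralized sample-and-refine

We describe the method in units where $L=1$. It has an integer parameter $q$. Put

$$\eta=\frac1{4\log_2q},\qquad\Phi(\delta)=4\delta(1+\eta\log_2\delta),\qquad H=\frac{q^6}{\ln^2q},\qquad\ell=\lceil Cd\ln q\rceil.$$

For $1\le\delta\le q^4$ we have $4\delta\le\Phi(\delta)\le8\delta$. Let $\mathbb B(x,r)$ denote a closed ball, and fix a maximal $r$-separated set $Z_r\subset\mathbb R^d$ for each $r$.

In iteration $t$, to *evaluate* a point $y$ means to estimate $f(y)-f(x_t)$. Appendix D.1 shows how the network evaluates a whole batch of points, or estimates one gradient, in $3D$ rounds.

**Algorithm 1 (one phase, started at $x$).**

1. Compute an estimate $\hat g$ of $\nabla f(x)$. If $\|\hat g\|>q^6$, return $x-\hat g$. Otherwise set $x_0=x$ and repeat steps 2–5 for $t=0,1,\dots$.
2. **Sample.** For each integer $\delta\in[4,q^4]$, evaluate $\ell q^d$ independent uniform points of $\mathbb B(x_t,\Phi(\delta))$.
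3. **Refine.** For all integers $\delta\in[4,q^3]$ in parallel, let $r$ descend through the powers of two, from the smallest one that is at least $\Phi(\delta)$ down to $1$.
   - Evaluate the points of $Z_r\cap\mathbb B(x_t,\Phi(\delta)/2+2r)$ that lie within $6r$ of a survivor of scale $2r$. At the first scale, evaluate all points of this set.
   - The *survivors* are the points with estimate at most $-2\delta+3r^2$.
   - Stop this refinement if there are no survivors, or if there are more than $q^d$ (an *overflow*).
4. If the refinement for some $\delta$ had no survivors, take up to $2\delta$ unit steps from $x_t$ against the estimated gradient. As soon as an estimate has norm at most $3$, return the current point and *mark* it. If none does, return the last point.
5. Otherwise, call $\delta$ *achieved* if an evaluated point of $\mathbb B(x_t,\Phi(\delta))$ has estimate at most $-\delta-1$. Let $\delta_t$ be the largest achieved value and let $x_{t+1}$ be such a point. If $\sum_{i\le t}\delta_i\ge H$, return $x_{t+1}$.

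The full method runs phases consecutively from $0$. If at least half of them return marked points, it outputs one of these points uniformly at random. Otherwise it outputs the starting point of a uniformly random phase. When the admissible $q$ is below an absolute constant, we use minibatch SGD instead.

**Theorem 3.** *For every network, $d\ge1$ and $T\ge2D$,*

$$\mathcal E_d\le C\left(\frac{\sigma\sqrt{L\Delta}}{\sqrt{nT}}+\frac{L\Delta D}{T}\cdot\frac{\ln^2(2\kappa)}{\kappa^3}\right),\qquad\kappa=\min\{P^{1/(d+40)},(T/D)^{1/3}\}.$$

**Corollary 2.** *On the ring-lattice network, let $d\ge29$, $T\ge2D$ and $\sigma^2\le nTL\Delta$. If $T\ge DP^{3/(d-28)}$, then*

$$c\left(\frac{\sigma\sqrt{L\Delta}}{\sqrt{nT}}+\frac{L\Delta\,P^{-\frac3{d-28}}}{T\sqrt{1-\beta}}\right)\le\mathcal E_d\le C\left(\frac{\sigma\sqrt{L\Delta}}{\sqrt{nT}}+\frac{L\Delta\,P^{-\frac3{d+40}}}{T\sqrt{1-\beta}}\Big(1+\frac{\ln P}d\Big)^2\right).$$

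*Along any sequence of problems with $T/D\to\infty$, the error $\mathcal E_d$ has the order of (1) if $\ln P=O(d)$. It has strictly smaller order if $\ln P/d\to\infty$.*

**Remark 2.** Theorem 3 needs no bound on data heterogeneity. The algorithm does use long messages and heavy local computation. Its purpose is to determine the round complexity.

## 6 Conclusion

The rate of [1] is a limit for all randomized algorithms once the dimension is logarithmic in the network size. In lower dimension, the network term improves by $P^{3/(d+O(1))}$. Our results do not settle the $O(1)$ in this exponent, the squared logarithm, dimensions below $29$, or networks with $D_0\ll D$.

## A Preliminary

Write $x=(z,y)\in\mathbb R\times\mathbb R^m$ with $m=d-1$. A *piece* $\pi=(j,y_\pi,r,t)$ is the disc $\{j\}\times\mathbb B(y_\pi,r)$ at an integer *time* $j$, together with a *label* $t\le j$. Define

$$g_\pi(x)=2z-6t+\tfrac12\operatorname{dist}(x,\pi)^2.$$

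Let $(s,e)$ be $x$ minus its projection on the disc, so $s=z-j$. Then $\nabla g_\pi(x)=(2+s,e)$.

For a family of pieces, let $F=\min_\pi g_\pi$. In all our families this is locally a finite minimum. The pieces attaining it at a point are *active* there. The *envelope* of the family is

$$\psi(x)=\max_{x'}\{F(x')-\|x'-x\|^2\}.$$

**Lemma 1.** *The maximizer $\bar x$ is unique, $\psi$ is $2$-smooth, and*

$$\nabla\psi(x)=2(\bar x-x)\in\operatorname{conv}\{\nabla g_\pi(\bar x):\pi\text{ active at }\bar x\}.\tag{2}$$

*Any subfamily containing the pieces active at $\bar x$ gives the same $\psi(x)$ and $\nabla\psi(x)$.*

*Proof.* Each $g_\pi-\frac12\|\cdot\|^2$ is concave, so $F-\frac12\|\cdot\|^2$ is concave. The maximization is therefore strongly concave. The inclusion in (2) is its necessary and sufficient optimality condition, and this condition is unchanged in the subfamily.

The function $\psi+\|\cdot\|^2$ is a maximum of affine functions, so it is convex. The function

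$$\psi(x)-\|x\|^2=\max_{x'}\{F(x')-\tfrac12\|x'\|^2-\tfrac12\|x'-2x\|^2\}$$

is a partial maximum of a jointly concave function, so it is concave. Hence $\psi$ is $2$-smooth. Finally, $F(\bar x)-\|\bar x-\cdot\|^2$ touches $\psi$ from below at $x$, which gives the gradient. ∎

## B Nested-valley function

### B.1 Construction

**Scales.** Let $R_0=q^3$, $R_1=q^4$, $R_2=q^5$, and $R_{k+1}=R_k^{6/5}$ for $k\ge2$. Put

$$G_0=q,\quad G_k=R_k/R_{k-1},\quad\ell_k=\lceil12R_k\rceil,\quad H_k=200\cdot3^kR_{k+1},\quad w_k=10\sqrt{H_k}.$$

Then $G_k=q$ for $k\le3$ and $G_k=R_k^{1/6}$ for $k\ge3$. The constants $C$ below do not depend on $q_0$, which is chosen last. The growth is doubly exponential, so any factor $C^{k+1}$ is at most $G_k^{0.01}$. We also have

$$R_{k+1}\le G_k^{7.2},\qquad R_{k+2}\le G_k^{8.64},\qquad w_{k+1}\le CR_{k-1}\ \ (k\ge1).\tag{3}$$

**Paths and terraces.** We build a path $\gamma(j)\in\mathbb R^m$ one step at a time. It either waits or moves along a segment in equal steps. Its *sites* are the pieces $(j,\gamma(j),0,j)$.

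A *terrace* of radius $\rho$ over the steps $t+1,\dots,t'$ consists of the discs

$$(j,\ \gamma(t),\ \min\{j-t,\rho\},\ t-11),\qquad t\le j\le t'.$$

A *zigzag* from $p$ with offsets $v_1,\dots,v_q$ does the following for $i=1,\dots,q$: it moves to $p+v_i$ in $8q^3$ steps, then waits $8q^3$ steps. Odd-numbered moves have *color* $1$ and even-numbered moves have color $2$.

All random choices below are independent and uniform. We call them *keys*.

**Gates.** Fix a maximal $1000q^{5/2}$-separated set $\Lambda\subset\mathbb B(0,q^3)$. Comparing volumes gives $(\sqrt q/1000)^m\le|\Lambda|\le q^{m/2}$.

A *gate*, or block of level $0$, has the keys $\lambda^*\in\Lambda$, $v^*\in\mathbb B(0,q^{5/2})$, and $v_i,v_i^\lambda\in\mathbb B(0,q^3)$ for $i\le q$ and $\lambda\in\Lambda$. Started at $o$, its path begins as follows.

- (G1) Wait at $o$.
- (G2) Zigzag with offsets $v_i$.
- (G3) Move to $o+\lambda^*+v^*$.

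It then follows $\gamma^{\lambda^*}+v^*$, where for each $\lambda\in\Lambda$ the curve $\gamma^\lambda$ does the following.

- (G4) Wait at $o+\lambda$.
- (G5) Move to $o+\sqrt q\,\lambda$.
- (G6) Zigzag with offsets $v_i^\lambda$.
- (G7) Wait.

Each part other than a zigzag takes $8q^4$ steps, so a gate has length $\tau_0=72q^4$. Distinct curves $\gamma^\lambda$ are at least $1000q^{5/2}$ apart at every time.

The gate has a terrace of radius $8R_0$ over G1–G4. For each $\lambda$ it also has a *lane*. This consists of the discs with center $\gamma^\lambda(j)$ and radius $4q^{5/2}$, from the middle of G4 to the middle of G7. Their label is one less than that of the terrace. Lanes with $\lambda\ne\lambda^*$ are *decoys*. The sites of G2–G6 are called *narrow*.

**Blocks.** A block of level $k\ge1$ started at $o$ has keys $u_1,\dots,u_{M_k}\in\mathbb B(0,R_k)$. Put $u_0=0$. Stage $i=1,\dots,M_k$ has four parts.

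- (S1) Wait $\ell_k$ steps at $o+u_{i-1}$.
- (S2) Run a fresh block of level $k-1$.
- (S3) Wait $\ell_k$ steps.
- (S4) Move to $o+u_i$ in $\ell_k$ steps.

If $k\ge2$, the stage has a terrace of radius $8R_{k-1}$ over S1–S3. This terrace and the sites of S1, S3 and S4 have *level* $k$. All pieces of gates have level $1$. The sites of S3 and of the first half of S4 form the *tail* of the inner block.

**The whole instance.** Run one block of level $K\ge1$ from $0$, during the steps $1,\dots,N$. Set $\gamma(j)=0$ for $j\le0$. Add a terrace of radius $8R_K$ with $t=-\ell_{K+1}$ and $t'=\infty$. This terrace and the sites $j\le0$ are deterministic. We call them *public* and give them level $K+1$.

Take $M_k=\lceil2G_{k+1}\rceil$ for $k<K$ and $1\le M_K\le\lceil2G_{K+1}\rceil$. A level-$k$ block contains $B_k=M_1\cdots M_k$ gates. Choose $K$, and then $M_K$, as small as possible subject to $B:=B_K\ge8b/q$. Then $B\le16b/q$.

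The length $\tau_k$ of a level-$k$ block satisfies $\tau_k/B_k=\tau_{k-1}/B_{k-1}+3\ell_k/B_{k-1}$. Moreover $B_{k-1}\ge2^{k-1}R_k/R_1$ and $B_k\le3^kR_{k+1}/R_1$. Therefore

$$\tau_k\le150q^4B_k\le150\cdot3^kR_{k+1}.\tag{4}$$

Interpolate $\gamma$ and the curves $\gamma^\lambda$ linearly, and extend them by constants. The construction has three properties.

**(P1)** These curves are $\frac14$-Lipschitz. By induction, a block of level $k\ge1$ keeps its path within $2R_k$ of $o$ and the balls of its pieces within $3R_k$ of $o$. Every terrace disc, and every disc of a lane $\lambda^*$, satisfies $\|\gamma(j)-y_\pi\|\le r/4$.

**(P2)** The first disc of a terrace or lane lies inside a piece with a larger label, so it is never active in the full family. Every later disc has $r\ge1$. It also has a predecessor at time $j-1$ with the same label, whose ball is within Hausdorff distance $1$ of its own.

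**(P3)** Let $\pi$ have level $k\le K$ and time $j$, and put $(H,\rho)=(H_k,R_k)$. The enclosing terrace of level $k+1$ *covers* $\pi$ in the following sense. Its discs at all times within $\rho$ of $j$ contain $\mathbb B(y_\pi,r+\rho)$, and its label and that of $\pi$ lie in $[j-H,j]$. A narrow site also has a cover with $(H,\rho)=(H_0,q^{5/2})$. This is the gate's terrace until three quarters of G4, and lane $\lambda^*$ afterwards. In all cases $\rho^2>24H$.

Let $F_k$ and $\psi_k$ be the minimum and the envelope of the pieces of level at least $k$. Set $\phi=\psi_1$. Site $0$ gives $\phi(0)\le2$. Also $g_\pi\ge2j-2-6t\ge-4N-2$ for every piece. Together with (4), this proves part 1 of Theorem 1.

### B.2 Geometry

A narrow site is *visible* from $x$ if it is within $w_0$ of $x$. Any other piece of level $k\le K$ is visible if it is within $w_k$ of $x$.

**Lemma 2.** *Suppose a non-public piece, with parameter $H$ in (P3), is active for $F_k$ at $x'$. Then it is within $4\sqrt H$ of $x'$, and all active pieces are within $6\sqrt H$ of $x'$. Consequently, every non-public piece active at $\bar x$ is visible from $x$.*

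*Proof.* Let $\chi$ be the distance from $x'$ to the piece. Its cover belongs to the same family and has a disc within $\chi^+=(\chi-\rho+1)_++1$ of $x'$. Activity gives $\chi^2\le(\chi^+)^2+12H$. If $\chi\ge\rho$, then $\chi^2-(\chi^+)^2\ge\rho^2/2>12H$, a contradiction. Thus $\chi^+\le2$ and $\chi\le4\sqrt H$.

Let another active piece be at distance $\chi'$. Its label is at most its time, which is at most $j+\chi+\chi'$. Hence $\chi'^2\le\chi^2+12(H+\chi+\chi')$, which gives $\chi'\le6\sqrt H$.

For $x'=\bar x$, equation (2) now gives $\|x-\bar x\|\le1+3\sqrt H$. So the piece is within $10\sqrt H$ of $x$. ∎

**Lemma 3.** *If site $N$ is not visible from $x$, then $\|\nabla\phi(x)\|\ge1/4$.*

*Proof.* Consider a point $(z,y)$ at which site $N$ is inactive. By (2) and Lemma 2, it suffices to find $V$ with $\|V\|\le\sqrt{10}$ and $\langle\nabla g_\pi,V\rangle\ge1$ for all pieces active there.

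*(Step 1: discs.)* Compare an active terrace or lane disc with its predecessor. This gives $s^2+\|e\|^2\le(s+1)^2+(\|e\|+1)^2$, so

$$s\ge-1-\|e\|.\tag{5}$$

Let $\zeta$ be a $\frac14$-Lipschitz curve and let $v$ be a unit vector along $y-\zeta(z)$. We claim that if $e=0$ or $\|\zeta(j)-y_\pi\|\le r/4$, then

$$\langle\nabla g_\pi,(1,3v)\rangle=2+s+3\langle e,v\rangle\ge1.\tag{6}$$

This is immediate if $e=0$ or $s\ge3\|e\|$. Otherwise $|s|\le1+3\|e\|$, and since $r\ge1$,

$$\|\zeta(z)-y_\pi\|\le\tfrac14(r+|s|)\le\tfrac34(r+\|e\|)=\tfrac34\|y-y_\pi\|.$$

The angle between $e$ and $v$ is then acute, with sine at most $3/4$. So $3\langle e,v\rangle\ge\|e\|$, and (5) gives (6).

*(Step 2: sites.)* Let $\nu=\|y-\gamma(z)\|$. Comparing an active site $j<N$ with the sites $j\pm1$ gives $|s+6|\le1+\|e\|/4$. Also $\|e-(y-\gamma(z))\|\le|s|/4$. Hence $|s|\le(112+4\nu)/15$.

If $\nu\le5$, then $\|e\|\le7.2$ and $2+s<-1$. If $\nu>5$ and $v=(y-\gamma(z))/\nu$, then

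$$2+s+3\langle e,v\rangle\ge2+3\nu-\tfrac74|s|\ge1.$$

*(Step 3: choice of $V$.)* Suppose first that a disc of a decoy $\lambda$ is active. By Lemma 2, all active pieces are within $w_1\le250q^{5/2}$ of it. The separation of the curves excludes sites and other lanes. Any active terrace disc belongs to this gate's terrace or to an enclosing terrace, and its ball contains $y$, so $e=0$. Thus (6) with $\zeta=\gamma^\lambda$ applies to all active pieces.

Now suppose no decoy is active. If $\nu>5$, use $V=(1,3v)$ with $\zeta=\gamma$.

If $\nu\le5$, an active disc has $\|e\|\le5+|s|/4$, so (5) gives $z\ge j-8$. Its label is at most $j-11$. There are two cases.

- If $z\le N$, the value of site $\lceil z\rceil$ minus that of the disc is at most $-18+\frac12(1+5.25^2)<0$. So only sites are active, and $V=(-1,0)$ works.
- If $z>N$, Step 2 excludes the sites $j<N$, and site $N$ has a smaller value than every disc of time at most $N$. Only public discs with $e=0$ remain, and $V=(1,0)$ works. ∎

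### B.3 The two functions and their oracles

Call $z$ *dark* for $a\in\{1,2\}$ if it is within $q^3$ of the time interval of a zigzag move of the other color. These intervals are deterministic and at least $8q^3$ apart. Choose $\omega_1,\omega_2:\mathbb R\to[0,1]$ with sum $1$, such that $\omega_a$ vanishes where $z$ is dark for $a$, $|\omega_a'|\le Cq^{-3}$ and $|\omega_a''|\le Cq^{-6}$. Put

$$h_{a,1}=2\omega_a(z)(\psi_1-\psi_2),\qquad h_{a,k}=\psi_k-\psi_{k+1}\ \ (k\ge2),\qquad\phi_a=\psi_{K+1}+\sum_{k=1}^Kh_{a,k}.$$

The average of $\phi_1$ and $\phi_2$ is $\phi$.

By (P3), the $4$-smooth function $\psi_{k+1}-\psi_k$ takes values in $[0,6H_k]$. Its squared gradient norm is therefore at most $48H_k$. Since $H_1=600q^5$, the product rule shows that $\phi_a=\psi_2+h_{a,1}$ is $11$-smooth and that $\|\nabla h_{a,k}\|\le15\sqrt{H_k}$.

Let $p_k=\min\{1,225\cdot4^kH_k/\bar S\}$. These numbers are nondecreasing, and (3) gives $p_{k+1}\le G_k^9/\bar S$. The oracle draws $\xi$ uniformly from $[0,1]$ and returns

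$$\nabla\psi_{K+1}(x)+\sum_{k=1}^K\frac{\mathbf 1\{\xi\le p_k\}}{p_k}\nabla h_{a,k}(x).$$

It is unbiased, and it is exact when $S\le1$. Otherwise, by Minkowski's inequality, its standard deviation is at most $\sum_k2^{-k}\sqrt S\le\sqrt S$.

A query $(a,x)$ *displays* a piece of level $k\le K$ if the piece is visible from $x$, $\xi\le p_k$, and, when $k=1$, $z$ is not dark for $a$. By Lemmas 1 and 2, the reply can be computed from $\xi$ and the list of displayed pieces with their levels. We give the algorithm this information instead.

### B.4 Proof of Theorem 1, part 2

Treat the output as one more query, with $\xi=0$. If site $N$ is visible from it, then site $N$ is displayed. Indeed, darkness matters only when $K=1$, and time $N$ is more than $w_1+q^3$ from all zigzags.

*(Step 1: a referee.)* Number the gates $1,\dots,B$ in order. The *rank* of a step, and of its site, is the number of gates begun by then. A terrace has the rank of the first step it lies over. The lanes and keys of a gate have the rank of that gate, and $u_i$ has the rank of S4 of stage $i$. Pieces of rank at most $J$ depend only on keys of rank at most $J$.

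A referee keeps counters $J$ and $\theta$, both initially $0$. Gate $J+1$ is *current*. The *known* pieces are those of rank at most $J$, together with the following pieces of the current gate: its terrace, all its lanes, and its sites before move $\theta+1$ of G2.

Let $\mathcal B_k$ be the set of pieces of the level-$k$ block containing the current gate, including its tail. Put $\mathcal B_{-1}=\emptyset$. While $J<B$, the referee handles a query $(a,x)$ as follows.

1. While $\xi\le p_1$ and move $\theta+1$ has color $a$, increase $\theta$ by one. Call this a *release*. Whenever $\theta$ reaches $q$, increase $J$ by one and reset $\theta$ to $0$.
2. For each $0\le k\le K$ with $\xi\le p_{k+1}$, *test* the level-$k$ block containing the current gate. The test succeeds if an unknown piece of $\mathcal B_k\setminus\mathcal B_{k-1}$ is displayed.
3. If some test succeeds, raise $J$ to the number of the last gate of the largest successful block, and reset $\theta$ to $0$.
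4. Return $\xi$ and the known displayed pieces.

Pieces of $\mathcal B_k$ have level at most $k+1$. So every displayed piece is known by item 4, and the replies are correct. By Lemma 3, $\|\nabla\phi(\hat x)\|<1/4$ forces $J=B$ at the end. It therefore suffices to prove $\mathbb EJ\le B/2$.

Let $n_k=\lceil PG_k^{17}\rceil$. Steps 2 and 3 show that for each block of level $k$,

$$\mathbb P(\text{one of its first }n_k\text{ tests succeeds})\le n_kG_k^9(C/G_k)^m.\tag{7}$$

*(Step 2: levels $k\ge1$.)* Suppose the current gate lies in stage $i_0$ of the block. An unknown piece of $\mathcal B_k\setminus\mathcal B_{k-1}$ has center $\alpha u+y'$. Here $\alpha\ge1/2$, $u$ is a key of rank greater than $J$, and $y'$ does not depend on $u$. Specifically:

- in the second half of S4 of a stage $i\ge i_0$, take $u=u_i$;
- elsewhere in a stage $i>i_0$, take $u=u_{i-1}$;
- in the tail of the block, take $u=u_{M_k}$.

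Fix $u$ and condition on all other randomness. Consider the *blind run* in which every test whose success would raise $J$ to the rank of $u$, or beyond, is declared to fail. Stop it when $J$ reaches that rank. This run does not depend on $u$. It asks the same queries as the real run, up to and including the query at which the real $J$ reaches that rank.

Thus a piece assigned to $u$ can cause the event in (7) only by being visible from one of at most $n_k$ fixed points. If its radius is $r$ and its visibility distance is $w$, this has probability at most $n_k(2(r+w)/R_k)^m$.

The block and its tail occupy at most $H_k$ times. Each time carries at most $k+1$ sites and terrace discs, and these have $r+w\le CR_{k-1}$ by (3). It also carries at most $|\Lambda|$ lane discs, for which $|\Lambda|(r+w)^m\le(CR_0)^m$. Summing over the pieces gives (7).

*(Step 3: gates.)* Condition on all randomness except the keys of the given gate. Use the blind run in which every test whose success would raise $J$ to this gate's number, or beyond, is declared to fail. Stop it after $n_0$ tests of the gate, or when $J$ reaches that number. As in Step 2, it suffices to bound the probability that an unknown piece of $\mathcal B_0$ is displayed in one of these tests.

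This run does not depend on $(\lambda^*,v^*)$. It does not depend on $v_i$ while $\theta<i$. During a test, the pieces of move $\theta+1$ of either zigzag are not displayed, because that move has the other color. Three kinds of unknown sites remain.

(a) Consider a later site of G2, or a site in the first half of G3. Its center has weight at least $1/2$ on some $v_i$ with $i>\theta$. The probability per test is at most $(2w_0/q^3)^m\le(C/q)^m$.

(b) Consider a site from the second half of G3 through G6. A given query can see it for at most one value of $\lambda^*$. The probability per test is at most $|\Lambda|^{-1}(2w_0/q^{5/2})^m\le(C/q)^m$.

(c) Consider a site of G7 or of the tail. It is visible only if $\sqrt q\lambda^*+v_q^{\lambda^*}$ lies in a ball of radius $2w_1+q^{5/2}$. This ball is determined by the query, the site's time and the conditioned keys. Each test has at most $Cq^4$ such *exit balls*.

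Kinds (a) and (b) contribute at most $Cn_0q^4(C/q)^m$ in total.

For (c), say that a test *cracks* lane $\lambda$ if it displays a disc of that lane after move $\theta+1$ of G6, or if an exit ball contains $\sqrt q\lambda+v_q^\lambda$. Say that it *probes* $\lambda$ if $\mathbb B(\sqrt q\lambda,2q^3)$ contains $y-o$ or the center of an exit ball. Every crack is a probe. The balls $\mathbb B(\sqrt q\lambda,2q^3)$ are disjoint, so the numbers $N_\lambda$ of probes satisfy $\sum_\lambda N_\lambda\le Cq^4n_0$.

We claim that

$$\mathbb P(\lambda\text{ is cracked})\le4\epsilon\,\mathbb EN_\lambda,\qquad\epsilon=Cq^4(C/\sqrt q)^m.\tag{8}$$

Compare the blind run with a second run that also withholds the discs of lane $\lambda$ after move $\theta+1$ of G6. The two runs agree until the first crack of $\lambda$. In the second run, the keys $v_i^\lambda$ with $i>\theta$ are independent of the past. Each probe therefore cracks the lane with conditional probability at most $\epsilon$.

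Let $X$ and $X'$ be the numbers of probes in the two runs, truncated at $n_*=\lceil1/(2\epsilon)\rceil$. Let $E$ be the event of a crack among the first $n_*$ probes. Then $\mathbb P(E)\le\epsilon\,\mathbb EX'$. Outside $E$ we have $X'=X$, and on $E$ we have $X'-X\le n_*-1\le1/(2\epsilon)$. Hence $\mathbb EX'\le2\mathbb EX$, and $\mathbb P(E)\le2\epsilon\,\mathbb EN_\lambda$. Markov's inequality gives $\mathbb P(N_\lambda>n_*)\le2\epsilon\,\mathbb EN_\lambda$. This proves (8).

The set of cracked lanes is independent of $\lambda^*$. Kind (c) therefore contributes at most

$$|\Lambda|^{-1}\cdot4\epsilon\cdot Cq^4n_0\le Cn_0q^8(C/q)^m.$$

This proves (7) for gates.

*(Step 4: total progress.)* We have $m\ge28$ and $G_k\ge q_0P^{1/(m-27)}$. For $q_0\ge C^{28}$ it follows that $G_k^{m-27}\ge PC^m$. So the right side of (7) is at most $2/G_k$.

A success at level $k$ raises $J$ by at most $B_k$, and there are $B/B_k$ blocks of that level. The expected number of level-$k$ tests is at most $Qp_{k+1}+1\le2PqBG_k^9$. Dividing by $n_k$ bounds the expected number of blocks tested more than $n_k$ times. Since $qB_k\le G_k^{7.5}$, successful tests contribute to $\mathbb EJ$ at most

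$$\sum_{k\ge0}\Big(\frac{2B}{G_k}+\frac{2B}{\sqrt{G_k}}\Big)\le\frac B8.$$

There is at most one release for each pair of a turn and a current gate. So an algorithm with at most $b$ turns causes at most $b+1+B$ releases. If instead $Q\le b\bar S/q^9$, note that a query causes at most two releases. Their expected number is then at most $2(Qp_1+1)\le2b+2$.

In both cases, releases contribute at most $(2b+2+B)/q\le3B/8$ to $\mathbb EJ$. Thus $\mathbb EJ\le B/2$. ∎

## C Lower bounds

### C.1 Proof of Theorem 2

Let $E_1,E_2$ be node sets that realize $D_0$. For $q$ and $b$ chosen below, put

$$\varepsilon^2=\frac{L\Delta}{11\cdot10^4q^3b},\qquad\mu=\frac{11\varepsilon}L,\qquad S=\frac{\sigma^2}{\varepsilon^2}.$$

Give each node of $E_a$ the function $\varepsilon\mu\,\phi_a(x/\mu)$ with the rescaled oracle. Give all other nodes the zero function with an exact oracle. Then

$$f=\vartheta\varepsilon\mu\,\phi(\cdot/\mu),\qquad\vartheta=2\lceil n/4\rceil/n\in[1/2,1],$$

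and the assumptions of Section 2 hold.

Cut time into periods of $D_0$ rounds. Within a period, the queries of one set cannot depend on replies given to the other set in that period. We may therefore process all queries of $E_1$ first and all queries of $E_2$ second. This gives a sequential algorithm with at most $Q=nT$ queries and $2\lceil T/D_0\rceil$ turns.

Whenever Theorem 1 applies, the expected squared gradient norm on the random instance is at least $\varepsilon^2/128$. Hence $\mathcal E_d\ge\varepsilon^2/128$. To check its hypotheses we use

$$Q/\bar S\le\min\{nT,\ nTL\Delta/(\sigma^2b)\}.\tag{9}$$

**Instance 1.** For $\sigma>0$, apply Theorem 1 with $P=1$, $q=q_0$ and $b=q_0+q_0^{9/2}\sqrt{nTL\Delta}/\sigma$. By (9), $Q/\bar S\le b/q^9$. This gives the first term.

**Instance 2.** Apply Theorem 1 with $P_0$, $q=\lceil q_0\kappa_0\rceil$ and $b=q+2T/D_0$. There are at most $b$ turns. Since $b\ge T/D_0$, (9) gives $Q/\bar S\le P_0b$. This gives the second term.

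The larger of the two bounds is at least half their sum. ∎

### C.2 Proof of Corollary 1

Take $E_1=\{1,\dots,\lceil n/4\rceil\}$ and $E_2=E_1+\lfloor n/2\rfloor$. Their cyclic distance is at least $\lfloor n/2\rfloor/2$, so $D_0\ge D/2$. If $d\ge29+\ln P$, then $\kappa_0\le e$, and Theorem 2 gives (1). Finally, $P\le nD\le n^2$. ∎

## D Convergence of sample-and-refine

Let $q=\lfloor c_1\kappa\rfloor$ for a small absolute constant $c_1\le1/52$.

Suppose first that $q$ is below a large absolute constant. Run $\lfloor T/(2D)\rfloor$ steps of minibatch SGD, each with $D$ rounds of queries and $D$ rounds of flooding. By [20], $I$ steps of SGD with gradient variance $v$ give expected squared gradient norm at most $C(L\Delta/I+\sqrt{L\Delta v/I})$. With $v=\sigma^2/(nD)$, this proves Theorem 3, because $\kappa$ is bounded.

From now on $q$ is large. We cut a phase off after $C_1q^3$ batches, where $C_1$ comes from Lemma 5, and then return its current point unmarked. Run $I=\lfloor T/(3C_1Dq^3)\rfloor\ge1$ phases, and put

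$$\varepsilon^2=\frac{4L\Delta}{IH}\le C\,\frac{L\Delta D\ln^2q}{Tq^3}.\tag{10}$$

Replace $f_i$ by $x\mapsto Lf_i(\varepsilon x/L)/\varepsilon^2$. The smoothness is now $1$, the initial gap is at most $IH/4$, and the variance is at most $S=\sigma^2/\varepsilon^2$. Let $\bar S=\max\{1,S\}$. Since $S\le q^3\sigma^2T/(L\Delta D)$,

$$nD/\bar S\ge P/q^3\ge(52q)^{d+37}.\tag{11}$$

It remains to show that $\mathbb E\|\nabla f(\hat x)\|^2\le C$ in these units.

An overflow at scale $r$ implies $q^d<(\Phi(\delta)/r+5)^d$ by packing. Hence

$$r\le2\Phi(\delta)/q.\tag{12}$$

So $\delta=4$ never overflows. A survivor at $r=1$ achieves its $\delta$. Step 5 is therefore always well defined.

We have $\|x_{t+1}-x_t\|\le8\delta_t$ and $\sum_t\delta_t\le H+q^4$. So all points used in steps 2–5 lie within $\varrho=q^6$ of the starting point $x$. By packing, each survivor causes at most $13^d$ evaluations at the next scale. A batch therefore has at most $M=2\ell q^4(13q)^d$ points.

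### D.1 Evaluating a batch

A batch has $2D$ rounds of queries, followed by $D$ rounds in which all replies are flooded. All nodes then perform the same computation. A gradient is estimated by averaging $D$ replies from every node. By (11), its mean squared error is at most $q^{-37}$.

Call a phase *good* if the following three conditions hold.

- $\|\hat g-\nabla f(x)\|\le1/(4\varrho)$.
- All other value and gradient estimates have error at most $1$.
- Whenever $\{f\le f(x_t)-\delta-2\}$ fills at least a fraction $q^{-d}$ of $\mathbb B(x_t,\Phi(\delta))$, step 2 samples a point of this part of the ball.

**Lemma 4.** *The evaluations can be implemented so that each phase is good with conditional probability at least $1-\varrho^{-4}$.*

*Proof.* Each node has $D$ slots of two queries each. By a fresh uniformly random assignment, give each point $y$ of the batch $\ell$ groups of $s=\lceil800\varrho^4\bar S\rceil$ slots, all disjoint. This is possible because $M\ell s\le nD$ by (11).

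A slot at node $i$ draws $\alpha$ uniformly from $[0,1]$ and uses its oracle $\tilde g_i$ to compute

$$Y=\langle\tilde g_i(x+\alpha(y-x))-\tilde g_i(x),\ y-x\rangle.$$

Given $i$, the mean of $Y$ is $f_i(y)-f_i(x)-\langle\nabla f_i(x),y-x\rangle$, which has absolute value at most $\varrho^2/2$. The second moment of $Y$ is at most $3\varrho^4\bar S$.

Condition on the earlier groups of the same point. By (11), they occupy at most a fraction $1/(8\varrho^2)$ of all slots. So the mean of the next group has bias at most $1/8$ as an estimate of $f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. Sampling without replacement has nonpositive covariances, so its variance is at most $3/800$. Its error therefore exceeds $1/4$ with conditional probability at most $1/4$.

By the Azuma–Hoeffding inequality, the median of the $\ell$ group means has error at most $1/4$, except with probability $e^{-\ell/8}$. Adding $\langle\hat g,y-x\rangle$ estimates $f(y)-f(x)$ within $1/2$ when the first condition holds. Subtracting the estimate for $x_t$ gives error at most $1$.

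By Chebyshev's inequality and a union bound, the phase fails to be good with probability at most

$$16q^{-25}+Cq^{-34}+Cq^3Me^{-\ell/8}+Cq^7e^{-\ell}\le q^{-24}.\qquad∎$$

### D.2 One phase

**Lemma 5.** *A good phase finishes in fewer than $C_1q^3$ batches. Its returned point $x^+$ satisfies $f(x^+)\le f(x)-H$ if it is unmarked. If it is marked, then $f(x^+)\le f(x)$ and $\|\nabla f(x^+)\|\le4$.*

*Proof.* If the phase returns in step 1, smoothness gives

$$f(x^+)\le f(x)-\tfrac12\|\nabla f(x)\|^2+\tfrac12\|\hat g-\nabla f(x)\|^2,\tag{13}$$

and the claim follows. In step 5 we have $f(x_{t+1})\le f(x_t)-\delta_t$. It remains to analyze step 4 and to count the iterations.

*(Step 1: no survivors.)* Suppose some $y^*\in\mathbb B(x_t,2\delta)$ has $f(y^*)\le f(x_t)-2\delta$. Let $v$ be a unit vector along $\nabla f(y^*)$, and choose $y_r\in Z_r$ within $r$ of $y^*-rv$. Then $\|y_r-y^*\|\le2r$ and $\langle\nabla f(y^*),y_r-y^*\rangle\le0$. So $f(y_r)\le f(y^*)+2r^2$. Also $\|y_r-y_{2r}\|\le6r$. By induction, $y_r$ survives at every scale that is reached.

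Hence, if step 4 is entered, $f>f(x_t)-2\delta$ on $\mathbb B(x_t,2\delta)$. A unit step against an estimate of norm greater than $3$ decreases $f$ by more than $1$. There cannot be $2\delta$ such steps, so step 4 returns a marked point with the stated properties.

*(Step 2: a slow iteration exhibits a large sublevel set.)* Call $t$ *slow* if $\delta_t\le2^{-15}\eta q^3$. The value $\delta_t+1$ was not achieved, so its refinement overflowed at some scale $r=r_t$. By (12), $qr\le20\delta_t$. The survivors lie in $\mathbb B(x_t,\Phi(\delta_t+1))$ but do not achieve $\delta_t+1$, so $\delta_t<3r^2$. Thus

$$qr/20\le\delta_t<3r^2,\qquad q/60\le r\le\eta q^2/1024.\tag{14}$$

Around each survivor, take a half-ball of radius $r/2$ on which the linear term of $f$ is nonpositive. These half-balls have disjoint interiors. Their union $U$ satisfies

$$U\subset\mathbb B(x_t,30r^2),\qquad f\le f(x_t)+4r^2-2\ \text{ on }U,\qquad\operatorname{vol}U\ge\operatorname{vol}\mathbb B(0,qr/4).$$

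*(Step 3: earlier sampling would have found this set.)* Let $\Sigma(s,t)=\sum_{s\le i<t}\delta_i$. Let $\Sigma'(s,t)$ be the same sum without its largest term, and $0$ for an empty range. We claim that for slow $t$,

$$\Sigma'(s,t)\ge16r^2/\eta\quad\Longrightarrow\quad\Sigma(s,t)>q^2r/32.\tag{15}$$

Suppose not. Then $\delta=\Sigma-4r^2$ is an integer in $(\delta_s,q^4]$. Every term except the largest is at most $\Sigma/2$, so

$$\|x_t-x_s\|\le\sum_i\Phi(\delta_i)=\Phi(\Sigma)-4\eta\sum_i\delta_i\log_2\frac\Sigma{\delta_i}\le\Phi(\Sigma)-64r^2\le\Phi(\delta)-30r^2.$$

The last step uses $\Phi'\le8.5$ on $[1,q^4]$. Thus $U\subset\mathbb B(x_s,\Phi(\delta))$, and $U$ fills at least a fraction $(qr/(32\Sigma))^d\ge q^{-d}$ of this ball. On $U$ we have $f\le f(x_s)-\delta-2$. So $\delta$ was achieved in iteration $s$, which contradicts $\delta>\delta_s$.

*(Step 4: charging.)* For a slow $t$, take the largest $s$ with $\Sigma'(s,t)\ge16r^2/\eta$. By (14),

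$$\Sigma'(s+1,t)<16r^2/\eta\le q^2r/64.$$

The sum $\Sigma(s,t)$ has only two further terms. By (15), one of them satisfies $\delta_i\ge q^2r/128$. Charge $t$ to this index $i$. If no such $s$ exists, charge $t$ to $i=-1$. In both cases $\Sigma'(i+1,t)<16r^2/\eta$.

Suppose $p$ iterations with the same $r$ are charged to the same $i$. Apply the last inequality to the latest of them and use (14). This gives $(p-2)qr/20\le16r^2/\eta$, so $p\le Cr/(\eta q)$.

Now sum over the powers of two $r$. An index $i\ge0$ has $r\le128\delta_i/q^2$, so it receives at most $C\delta_i/(\eta q^3)$ charges. The index $-1$ receives at most $Cq$. The iterations that are not slow number at most $C\sum_i\delta_i/(\eta q^3)$.

In total there are at most $C((H+q^4)q^{-3}\ln q+q)$ iterations. Each uses $O(\ln q)$ batches, and step 4 uses $O(q^3)$ more. The total is $O(q^3)$, with a constant that does not depend on the cutoff. This fixes $C_1$. ∎

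### D.3 Proof of Theorem 3

For a phase from $x$ to $x^+$, let $Z=0$ if it is good, and $Z=20(\varrho^2+\|\hat g-\nabla f(x)\|^2)$ otherwise. By Lemma 4, $\mathbb EZ\le40\varrho^{-2}$. Every phase satisfies

$$\begin{aligned}f(x^+)&\le f(x)-H\,\mathbf 1\{x^+\text{ unmarked}\}+Z,\\ \|\nabla f(x^+)\|^2&\le16+Z\quad\text{if }x^+\text{ is marked},\\ \|\nabla f(x)\|^2&\le2(f(x)-f(x^+))+9\varrho^2+3Z.\end{aligned}$$

If the phase returns in step 1, these inequalities follow from (13). Otherwise they follow from Lemma 5 and the bound $\|\nabla f\|\le2\varrho+\|\hat g-\nabla f(x)\|$ on $\mathbb B(x,\varrho)$.

Let $\bar Z$ be the average of $Z$ over the $I$ phases. If at least half of the returned points are marked, their average squared gradient norm is at most $16+2\bar Z$.

Otherwise, summing the first inequality gives $\bar Z\ge H/4\ge1$. Summing the third then bounds the average over the starting points by

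$$H/2+9\varrho^2+3\bar Z\le C\varrho^2\bar Z.$$

Hence $\mathbb E\|\nabla f(\hat x)\|^2\le16+C\varrho^2\,\mathbb E\bar Z\le C$. Undoing the scaling and using (10) completes the proof. ∎

### D.4 Proof of Corollary 2

The displayed bounds and the case $\ln P=O(d)$ follow from Theorems 2 and 3, using $D/2\le D_0\le D$ and $P_0\le P$.

If $\ln P/d\to\infty$ and $T/D\to\infty$, then $\kappa\to\infty$ and $P\to\infty$. When $P>1$, its definition gives

$$\frac{\sigma\sqrt{L\Delta}}{\sqrt{nT}}\le P^{-1/2}\,\frac{L\Delta D}T.$$

Both terms in Theorem 3 are therefore $o(L\Delta D/T)$. ∎
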